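# Disjoint Steiner Trees and Two Level Networks with Few Transitions: A Constant Factor Approximation for Planar Graphs with Terminals on Few Faces

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Two Level Network Design problem with intermediate Facilities (TLNDF), a fiber tree feeds copper subtrees through facilities placed at transition nodes. Since the whole network must be a tree, the two technologies compete for nodes. The design problem therefore contains a packing problem: connect several sets of terminals by node-disjoint trees, each with its own cost function, at minimum total cost.

Our main result is a constant factor approximation for this packing problem in planar graphs whose terminals lie on a fixed number of faces. The numbers of trees and terminals are arbitrary, the trees are strictly disjoint, and the factor is a (large) absolute constant. The result also covers disjoint paths in planar digraphs. We first model the packings of one topological type by a weighted 2-CNF formula. We then round an LP relaxation of this formula by exploiting planarity.

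As a consequence, the TLNDF has a constant factor approximation if the graph is planar, the root and the customers lie on a fixed number of faces, and the number of secondary subtrees is bounded by a constant. Finally, we show that if any one of these three assumptions is dropped, no approximation factor is achievable in polynomial time unless P = NP.

## 1 Introduction

Access networks often combine fiber optic and copper cables. Equipment that converts the signal is needed wherever the two meet, and it can be housed only at certain locations. Gollowitzer, Gouveia and Ljubić [10] added these facilities to the two level network design problem. They modeled the result as a Steiner arborescence problem in a graph with one copy of each node per technology.

Their model has one further family of constraints: at most one cable may enter the copies of a node. They observe that such in-degree constraints are redundant without facility costs, but not with them. A copper cable that reaches the fiber tree away from a facility can neither join it nor cross it. Thus facility costs turn a connection problem into a problem about disjoint trees with different cost functions.

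We ask when such networks can be designed with a performance guarantee. In general graphs this is impossible even for one customer. Street networks are essentially planar, and for planar graphs with terminals on a fixed number of faces, Schrijver [17, 18] showed how to decide whether disjoint trees or directed paths *exist*. Much less is known about finding *cheap* ones. Colin de Verdière and Schrijver [6] raised the question of minimizing the total length, even for paths with all terminals on one face.

We show that the minimum cost can be approximated within an absolute constant for any number of undirected trees or directed paths with terminals on a fixed number of faces. Each tree may have its own costs. The method can be seen as a finer form of node splitting. A copy of a node or face records the sequence of cables crossed on the way to it, and disjointness then becomes a system of implications.

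### 1.1 Problem Definition

For a graph $G=(V,E)$, let $n=|V|+|E|$, and let $A$ contain both orientations of every edge. Costs are nonnegative rationals or $\infty$.

**Definition 1 (TLNDF [10]).** The input is an undirected graph $G$, a root $r$, disjoint sets $P$ and $S$ of primary and secondary customers, edge costs $c^1\ge c^2$ and facility costs $f_v$ for $v\in V$. A solution is a tree containing $r$ and all customers, together with a *primary subtree* containing $r$ and $P$. Edges of the primary subtree cost $c^1$. The other edges are *secondary* and cost $c^2$. The cost $f_v$ is paid at each node $v$ of the primary subtree that is incident with a secondary edge. The total cost is to be minimized.

Nodes with $f_v<\infty$ are called *sites*. Deleting the nodes of the primary subtree leaves the *secondary subtrees*. Each is attached to the primary subtree by one *transition edge*.

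**Definition 2 (Disjoint Trees Problem, DTP).** The input is a plane graph $G$ and pairwise disjoint *nets* $N_1,\dots,N_k\subseteq V$, whose elements are the *terminals*. Net $i$ has a root $r_i\in N_i$ and arc costs $c^i$ on $A$. These costs must be symmetric unless $|N_i|=2$. A *packing* consists of node-disjoint trees $T_i\supseteq N_i$. We minimize $\sum_i c^i(T_i)$, where $T_i$ is directed away from $r_i$.

Since infinite costs forbid arcs, the DTP includes the min-sum disjoint paths problem in planar digraphs. Our results are the following. The algorithms are deterministic, and the running times omit a factor polynomial in the input length.

**Theorem 1.** *Suppose that the terminals of a DTP instance lie on $p$ given faces. In time $n^{O(p^2)}$ one can find a packing of cost at most $40\,000$ times the optimum, or decide that no packing has finite cost. If every net has two terminals, the factor is $20\,000$.*

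**Theorem 2.** *Suppose that the graph of a TLNDF instance is plane, and that the root and the customers lie on $p$ given faces. In time $n^{O((p+q)^2)}$ one can approximate the cheapest solution with at most $q$ secondary subtrees within a factor of $40\,000$.*

The bound $q$ is no restriction if $|S|\le q$, or if at most $q$ edges are incident with sites.

**Theorem 3.** *Unless P = NP, no polynomial time algorithm decides whether a TLNDF instance has a solution of cost zero. This holds in each of the following cases:*

*i) there is one customer and one site, which has degree two;*

*ii) the graph is planar and there is one site, which has degree two;*

*iii) the graph is planar, and the root and all customers lie on one face.*

#### Literature Review

Worst-case guarantees for two level network design without facility costs were given by Balakrishnan, Magnanti and Mirchandani [3]. The TLNDF was introduced in [10], where its formulations are compared theoretically and computationally.

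For one net with terminals on a fixed number of faces, the DTP is solved exactly by Erickson, Monma and Veinott [9]. Further exact results concern paths with a common length function. Colin de Verdière and Schrijver [6] treat sources on one face and sinks on another. Kobayashi and Sommer [13] treat three paths with terminals on at most two faces. Borradaile, Nayyeri and Zafarani [4] treat pairs that appear one after another on a single face. Recently, Zhao and Xiao [19] solved the problem for every fixed number of paths in general undirected graphs. With different cost functions, two disjoint paths are already NP-hard in general graphs, as shown by Li, McCormick and Simchi-Levi [15]. We know of no earlier constant factor approximation for arbitrarily many nets, even for undirected paths with a common length function and terminals in arbitrary order on one face.

Our proof builds on two lines of work. Describing disjoint paths by words, enumerating their topological types and reducing feasibility to 2-SAT are ideas of Schrijver [17, 18]. Section 2 develops a version that represents costs and has a planar constraint graph.

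Minimizing the weight of violated clauses of a 2-CNF formula has an $O(\sqrt{\log n})$-approximation, due to Agarwal, Charikar, Makarychev and Makarychev [1]. It has no constant factor approximation under the Unique Games Conjecture [5], and a recent preprint [16] obtains this from P ≠ NP. From [1] we take the use of a directed distance that is symmetric up to a potential difference. We combine it with the decomposition of Klein, Plotkin and Rao [12], applied to chains of connected sets as in the work of Lee [14].

## 2 A Labeling Model for Disjoint Trees

In this section we reduce the DTP to a weighted 2-CNF problem. We may assume that $G$ is connected, by adding edges of infinite cost between components. We may also assume that $|N_i|\ge2$ for all $i$. A net with one terminal is dropped, and the edges at this terminal get infinite cost.

In each of the $p$ faces we place a new node, called a *hub*. We join each terminal to one hub by a new edge, called its *port*, and discard unused hubs. The result is a connected plane graph $G^+$, which we view on the sphere. From now on, faces are those of $G^+$, and nodes of $G$ are called *ordinary*.

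The faces to the left and right of an arc $a$ are $L(a)$ and $R(a)$. A *corner* $\kappa=(F,v)$ is an angle of the face $F$ between consecutive edges at the node $v$.

### 2.1 Words of a Packing

Let $Q$ be the multigraph with nodes $o,1,\dots,k$ and, for each terminal $t\in N_i$, an edge named $t$ directed from $o$ to $i$. Walks in $Q$ may traverse an edge backwards, written $t^{-1}$. We always reduce walks by cancelling $tt^{-1}$ and $t^{-1}t$. The reduced closed walks at $o$ form a group $\pi$, whose identity $1$ is the empty walk.

Fix an optimal packing of finite cost in which all leaves are terminals. Add the ports of $N_i$ to $T_i$, regarding their hub ends as distinct leaves. Walk around this tree, keeping it on the right. The leaves divide the walk into *strands*. Strand $t$ enters along the port of $t$, follows $T_i$ to a terminal $\sigma(t)$, and leaves along its port. The permutation $\sigma$ is a single cycle on each net, and every tree edge is traversed once in each direction.

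For an arc $a$ of $G^+$, put
$$
\psi(a)=\begin{cases} t\,s^{-1}, & \text{if strand $t$ traverses $a$ and strand $s$ traverses its reverse,}\\ 1,&\text{if no strand traverses $a$.}\end{cases}
$$
The values of $\psi$ on ports depend only on $\sigma$.

Let $\kappa$ be a corner at an ordinary node $v$. If $v$ lies in a tree, exactly one strand $t$ passes through $\kappa$, and we put $\lambda(\kappa)=t$. Otherwise we put $\lambda(\kappa)=1$. If $\kappa$ and $\kappa'$ are the corners at $v$ to the left and right of an incident arc $a$, then
$$\psi(a)=\lambda(\kappa)\lambda(\kappa')^{-1}.\tag{1}$$

The *word* $\psi(\gamma)\in\pi$ of a curve $\gamma$ is the ordered product of $\psi(a)$ over the arcs $a$ that it crosses from left to right. By (1), a small circle around an ordinary node has word $1$. Hence $\psi(\gamma)$ does not change when $\gamma$ is deformed with fixed ends without passing over a hub.

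### 2.2 Listing the Words

Although the packing is unknown, simple curves have few possible words.

**Lemma 1.** *In time $n^{O(p)}$ one can compute a list of permutations that contains $\sigma$, and a set $W\subseteq\pi$ that contains $\psi(\gamma)$ for every simple path $\gamma$ in the dual of $G^+$.*

*Proof.* We put $1$ into $W$. Fix a simple dual path $\gamma$.

From the dual of $G^+$, delete the edges that cross ports or packing edges. Then add the hubs, each with an edge through each of its corners. The resulting plane graph $\Gamma$ is connected. Indeed, contracting the edges at the hubs gives the dual of $G$ without the duals of a forest.

Let $\Theta$ be a minimal subtree of $\Gamma$ containing the hubs and the ends of $\gamma$. These nodes and the branch nodes divide $\Theta$ into $O(p)$ *segments*. Removing a thin open neighborhood of $\Theta$ leaves a disc. Its boundary contains two *sides* of each segment, crosses every port once, and crosses no packing edge.

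Call the cyclic sequence of sides and ports, together with the pairing of the sides, the *scheme*. It is determined by the shape of $\Theta$ as a plane tree and by the positions of $O(p)$ segment ends among the ports at the hubs. We can therefore enumerate all schemes in time $n^{O(p)}$.

The trees lie in the disc and their ports end on its boundary. So $\sigma(t)$ is the terminal of the same net whose port follows that of $t$ along the boundary, and the scheme determines $\sigma$. A curve in the disc between two boundary points can be deformed onto the boundary. Its word is thus the product of the port words between these points.

Perturb $\gamma$ to a simple curve that, apart from its ends, meets $\Theta$ only in $O(n)$ transversal crossings of segments. It forms disjoint chords of the disc. If some chord has both ends on the same side, push an innermost such chord across the segment. This keeps the curve simple, preserves its word and removes two crossings. We repeat until no such chord remains.

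Regard the sides, and the two boundary points where the curve starts and ends, as $O(p)$ boundary pieces. Disjoint chords between distinct pieces are determined up to deformation by their number for each pair of pieces. The pairs with a positive number form an outerplanar graph, so there are $O(p)$ of them. This leaves $n^{O(p)}$ choices. For each scheme and each choice we draw the chords and glue paired sides. If a single curve results, we add its word to $W$. □

### 2.3 Labelings

Let $\tau$ consist of a spanning tree of $G$ and one port at each hub. The edges of $G^+$ outside $\tau$ form a spanning tree of the dual. Let $y_F\in W$ be the word of the path in this dual tree from a fixed base face to $F$. Put
$$\varphi(a)=y_{L(a)}\,\psi(a)\,y_{R(a)}^{-1}.$$
Then $\varphi=1$ outside $\tau$, and the product of $\varphi$ around every ordinary node is $1$.

We guess $\sigma$ and, for each hub, the value $y_F$ of one incident face. By Lemma 1 there are $n^{O(p^2)}$ guesses. The guess determines $y_F$ for all faces incident with hubs, because $y_{R(a)}=y_{L(a)}\psi(a)$ for ports outside $\tau$. Hence it determines $\varphi$ on all ports.

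It also determines $\varphi$ on the rest of $\tau$. Root $\tau$ at a hub and work upwards from the leaves. At an ordinary node, the value on the parent edge follows from the values on the other edges. All these words have polynomial length. In the rest of this section we assume that the guess is correct.

Let $B$ be the infinite tree whose nodes are the reduced walks in $Q$ starting at $o$. For each $x\in\pi$ and each terminal $t$, it has an edge of *type* $t$ directed from $x$ to $xt$. The tree $B$ has no directed path of length two. The group $\pi$ acts on $B$ by left multiplication, preserving types and directions. We write $x\preceq z$ if $x=z$ or if an edge is directed from $x$ to $z$.

At each ordinary node $v$, fix a corner $\kappa_v$. For a corner $\kappa$ at $v$, let $u_\kappa$ be the product of $\varphi$ along a small circle around $v$ from $\kappa_v$ to $\kappa$. For the corners $\kappa,\kappa'$ to the left and right of an incident arc $a$, we have
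$$u_{\kappa'}=u_\kappa\varphi(a).\tag{2}$$

A *labeling* assigns nodes $x_F$ and $x_v$ of $B$ to the faces and the ordinary nodes such that
$$x_F=y_F\qquad\text{for all faces $F$ incident with a hub},\tag{3}$$
$$u_\kappa x_F\preceq x_v\qquad\text{for all corners $\kappa=(F,v)$ with $v$ ordinary}.\tag{4}$$

For $t\in N_i$ put $c_t=c^i$, with one exception: if $|N_i|=2$ and $t\ne r_i$, put $c_t=0$. Let $\Pi(a)$ be the path in $B$ from $x_{L(a)}$ to $\varphi(a)x_{R(a)}$. The *cost* of the labeling is obtained by charging $c_t(a)$ for every arc $a\in A$ and every forward edge of type $t$ on $\Pi(a)$.

Let $B_0$ be the smallest subtree of $B$ that contains $W$ and all neighbors of $W$. It has size $n^{O(p)}$.

**Lemma 2.** *i) Some labeling with values in $B_0$ costs at most twice the optimum of the DTP. If all nets have two terminals, it costs at most the optimum.*

*ii) From any labeling one can compute, in polynomial time, a packing of no greater cost.*

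*Proof.* i) Put $x_F=y_F$ for all faces. Put $x_v=y_F\lambda(\kappa_v)$, where $F$ is the face of $\kappa_v$. By (1), every corner $\kappa=(F',v)$ satisfies $u_\kappa y_{F'}\lambda(\kappa)=x_v$, which gives (4).

The path $\Pi(a)$ leads from $y_{L(a)}$ to $y_{L(a)}\psi(a)$. It has at most one forward edge, and its type is the strand traversing $a$. So each tree edge is paid at most once in each direction. For a net with two terminals, only the direction away from the root is paid.

ii) Let $V_i$ be the set of ordinary nodes $v$ for which the walk $x_v$ ends at node $i$ of $Q$. These sets are disjoint.

For $t\in N_i$, let $g_t(a)$ be the number of forward edges of type $t$ on $\Pi(a)$ minus the number of backward ones. Reversing $a$ reverses $\Pi(a)$ up to the action of $\pi$, so it changes the sign of $g_t(a)$.

Consider the arcs $a$ leaving an ordinary node in clockwise order, each with its left corner $\kappa$. By (2), the paths $u_\kappa\Pi(a)$ form a closed walk in the tree $B$. Such a walk uses every edge equally often in both directions. Hence $g_t$ is conserved at every ordinary node.

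By (3), $g_t$ agrees with strand $t$ on the ports. Its restriction to $G$ is therefore a unit flow from $t$ to $\sigma(t)$. Choose a directed path from $t$ to $\sigma(t)$ along arcs with $g_t>0$. The labeling pays $c_t(a)$ for each of its arcs $a$.

Let $v$ be an end of such an arc $a$, and let $\kappa$ be the corner at $v$ to the left of $a$. By (2) and (4), both ends of $u_\kappa\Pi(a)$ are $\preceq x_v$. All edges of this path are thus directed into $x_v$. One of them has type $t$, so $v\in V_i$.

The chosen paths of net $i$ therefore lie in $V_i$. Since $\sigma$ is a cycle on $N_i$, their union is connected and contains $N_i$. If $|N_i|>2$, we take a spanning tree of the union. Otherwise we take the path starting at $r_i$. □

### 2.4 Modeling Labelings by Clauses

A *weighted 2-CNF formula* consists of clauses $\ell\Rightarrow\ell'$ between literals, with weights in $[0,\infty]$. Clauses of infinite weight are *hard*. The negation of $\ell$ is $\bar\ell$, and a unit clause is written $\bar\ell\Rightarrow\ell$. The cost of an assignment is the weight of the clauses it violates.

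**Definition 3.** A *planar block formula* is a weighted 2-CNF formula with a partition of its variables into *blocks* such that:

(B1) any two variables of a block occur together in a hard clause;

(B2) the graph on the blocks, in which two blocks are adjacent if some clause has a variable in each, is planar.

**Lemma 3.** *In time $n^{O(p)}$ one can construct a planar block formula whose assignments of finite cost correspond to the labelings of finite cost with values in $B_0$. The cost of a labeling is that of its assignment plus a fixed nonnegative constant.*

*Proof.* Let $z$ be a face or an ordinary node, and let $e$ be an edge of $B$. Write $[z,e]$ for the statement that $x_z$ lies in the component of $B-e$ containing the head of $e$. For $e$ in $B_0$ this is a variable in the block of $z$. For other edges it is a constant.

For two edges of $B_0$, exactly one of the four pairs of truth values is impossible. We forbid it by a hard clause, which gives (B1). An assignment satisfying these clauses selects pairwise intersecting subtrees of $B_0$. By the Helly property they have a common node. This node is unique, and it is the label $x_z$.

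Conditions (3) are hard unit clauses. Next, $x\preceq x'$ holds exactly if the path from $x$ to $x'$ has no backward edge. So (4) is expressed by the hard clauses
$$[F,u_\kappa^{-1}e]\Rightarrow[v,e]\qquad\text{for all edges $e$ of $B$}.\tag{5}$$
An edge $e$ of type $t$ is a forward edge of $\Pi(a)$ exactly if the clause
$$[R(a),\varphi(a)^{-1}e]\Rightarrow[L(a),e]\tag{6}$$
is violated. For $a\in A$ we give this clause weight $c_t(a)$.

Let $u=u_\kappa$ in (5) and $u=\varphi(a)$ in (6). The clause holds trivially unless $e$ lies in the smallest subtree containing $B_0\cup uB_0$. Thus only $n^{O(p)}$ clauses are needed. After substituting constants, some become unit clauses, and those that are always violated give the additive constant.

Two blocks share a clause only if they belong to adjacent faces, or to a face and an incident node. The block graph is therefore a subgraph of the dual of $G^+$ with a star inserted in each dual face. This proves (B2). □

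## 3 Rounding the LP Relaxation

**Theorem 4.** *Given a planar block formula that has an assignment of finite cost, one can find in polynomial time an assignment of cost at most $20\,000$ times the minimum.*

To prove this result, we need a relaxation and a covering lemma for planar graphs.

### 3.1 The Relaxation

We use a variable $m(\ell)$ for the truth value of each literal. A variable $d(\ell,\ell')\ge0$ indicates that $\ell$ is true and $\ell'$ is false. The relaxation (LP) minimizes $\sum w\,d(\ell,\ell')$ over the clauses $\ell\Rightarrow\ell'$ of finite weight $w$. It requires $d(\ell,\ell')=0$ for hard clauses and, for all literals,
$$m(\ell)+m(\bar\ell)=1,\qquad d(\ell,\bar\ell)=m(\ell),\qquad d(\ell,\ell)=0,\tag{7}$$
$$d(\ell,\ell')=d(\bar\ell',\bar\ell),\qquad d(\ell,\ell'')\le d(\ell,\ell')+d(\ell',\ell''),\tag{8}$$
$$d(\ell,\ell')-d(\ell',\ell)=m(\ell)-m(\ell').\tag{9}$$
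Every assignment of finite cost gives a feasible solution with the same cost.

For a feasible solution, put
$$D(\ell,\ell')=d(\ell,\ell')+d(\ell',\ell),\qquad D^\pm(\ell,\ell')=\min\{D(\ell,\ell'),D(\ell,\bar\ell')\}.$$
Then $D$ is a pseudometric with $D(\ell,\bar\ell)=1$, and negation is an isometry. Hence $D^\pm$ also satisfies the triangle inequality.

### 3.2 Covering a Planar Graph

The following lemma adapts the argument of [12]; compare also [14].

**Lemma 4.** *Let $K$ be a planar graph, and let $\mathcal Z$ be a family of connected node sets such that every node and every edge lies within a member. In polynomial time one can compute eight partitions of the nodes such that:*

*i) every member of $\mathcal Z$ is contained in a part of at least one partition;*

*ii) any two nodes of a part are the ends of a sequence $b_0,\dots,b_j$ with $j\le61$, in which consecutive nodes lie in a common member of $\mathcal Z$.*

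*Proof.* Call a path *short* if it lies within one member of $\mathcal Z$. For a connected induced subgraph $J$, let $\rho_J(u,v)$ be the least number of short paths in $J$ whose concatenation leads from $u$ to $v$.

Fix a root in $J$, and call the $\rho_J$-distance from it the *level* of a node. To *chop* $J$ with parity $\beta\in\{0,1\}$, group the levels into layers $\{h,h+1\}$ with $h\equiv\beta\pmod2$, and take the connected components of each layer. Starting from the components of $K$, we chop all pieces three times. The eight choices of parities give the partitions.

A member of $\mathcal Z$ contained in $J$ occupies at most two consecutive levels. So it stays within one piece for at least one parity. Applying this three times proves i).

For ii), let $J_0\supseteq J_1\supseteq J_2\supseteq J_3$ be successive pieces, and write $\rho_j=\rho_{J_j}$. Note that $\rho_0\le\rho_j$. Suppose that two nodes of $J_3$ have $\rho_0$-distance at least 62. Distances change by at most one along an edge. Hence a path between them in $J_3$ contains nodes $a_1,a_2,a_3$ with pairwise $\rho_0$-distances at least 31. We construct a $K_{3,3}$ minor.

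From any node of positive level, a short path stays on that level until its last node, which is one level lower. Concatenating such paths gives a *descent*.

For $j=3,2,1,0$ we maintain connected sets $A_1,A_2,A_3\subseteq J_j$ with *anchors* $z_i\in A_i$, and $3-j$ disjoint connected *opposite sets* in $J_j$. Every opposite set is disjoint from and adjacent to each $A_i$, and has $\rho_j$-distance at least 3 from each anchor. Initially $A_i=\{a_i\}$ and $z_i=a_i$.

To pass from $j$ to $j-1$, let $\{h,h+1\}$ be the layer of $J_{j-1}$ containing $J_j$. Since $31\le\rho_{j-1}(a_1,a_2)\le2(h+1)$, we have $h\ge6$. Descend in $J_{j-1}$ from $z_i$ to level $h-6$, and add all nodes but the last to $A_i$. The new anchor is the first node of level $h-3$. The new opposite set consists of all nodes of level at most $h-6$. It is connected by descents to the root, and it is disjoint from and adjacent to each $A_i$.

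The part of the descent inside the layer lies in $J_j$, within $\rho_j$-distance 2 of the old anchor. The rest lies outside $J_j$. So the descent avoids the old opposite sets. The level of each new anchor differs by at least 3 from the levels of all opposite sets. The invariant is preserved.

In each round the anchor moves by at most four short paths, and the descent uses at most seven. The final set $A_i$ is thus within $\rho_0$-distance $4+4+7=15$ of $a_i$. So $A_1,A_2,A_3$ are disjoint. Together with the three opposite sets they form a $K_{3,3}$ minor, a contradiction. □

### 3.3 The Rounding Algorithm

*Proof of Theorem 4.* Let $(m,d)$ be an optimal solution of (LP), with value $\upsilon$, and put $\varepsilon=1/1000$. The *implication graph* has the literals as nodes. A clause $\ell\Rightarrow\ell'$ gives the arcs $(\ell,\ell')$ and $(\bar\ell',\bar\ell)$, both with the weight of the clause and with length $d(\ell,\ell')$.

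A 2-CNF formula is satisfiable exactly if no closed walk in its implication graph contains a literal and its negation. A satisfying assignment can then be found in linear time [2]. We remove arcs in three steps to destroy all such walks.

*Step 1.* Choose $\theta$ uniformly from $(0,\varepsilon/2)$. Call a literal *low* if $m<\frac12-\theta$, *high* if $m>\frac12+\theta$, and *middle* otherwise. Remove all arcs from a higher to a lower class. By (9), $m(\ell)-m(\ell')\le d(\ell,\ell')$. So an arc of length $d$ is removed with probability at most $2d/\varepsilon$.

*Step 2.* Remove all arcs of length greater than $\varepsilon$ between middle literals. Let $H$ be the remaining graph on the middle literals, and let $\operatorname{dist}$ be its shortest path distance. By (8), $d\le\operatorname{dist}$. By (9), middle literals satisfy $D\le2d+\varepsilon$. Consequently, for middle literals,
$$D(\ell,\ell')\le3\varepsilon\qquad\text{if }\operatorname{dist}(\ell,\ell')\le\varepsilon,\tag{10}$$
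$$D^\pm(\ell,\ell')\le\varepsilon\qquad\text{if $\ell$ and $\ell'$ are in the same block}.\tag{11}$$
Inequality (11) uses (B1) and the fact that the negation of a middle literal is middle.

*Step 3.* Let $K$ be the graph on the blocks containing middle literals, with adjacencies given by the arcs of $H$. It is planar by (B2). For a middle literal $\ell$, let $Z_\ell$ be the set of blocks of the literals $\ell'$ with $\operatorname{dist}(\ell,\ell')\le\varepsilon$. These sets are connected in $K$, and every node and edge of $K$ lies within one of them. We apply Lemma 4 to them.

For each of the eight partitions, choose $\theta'$ uniformly from $(0,\varepsilon)$. For each part $U$, put
$$X_U=\{\ell' : \operatorname{dist}(\ell,\ell')\le\theta'\text{ for some $\ell$ with }Z_\ell\subseteq U\},$$
and remove the arcs of $H$ that leave $X_U$.

All literals of $X_U$ belong to blocks of $U$. Within one partition, an arc can therefore leave $X_U$ only for the part $U$ containing the block of its tail. For an arc of length $d$, this happens with probability at most $d/\varepsilon$.

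*Feasibility.* Suppose that a remaining closed walk contains $\ell$ and $\bar\ell$. By Step 1 it stays within one class, which must be the middle one. So it lies in $H$. By Lemma 4 i), $Z_\ell\subseteq U$ for some part $U$. Then $\ell\in X_U$, and by Step 3 the whole walk lies in $X_U$.

By (10) and (11), two middle literals whose blocks lie in a common set $Z_{\ell'}$ have $D^\pm$-distance at most $\varepsilon+3\varepsilon+3\varepsilon+\varepsilon=8\varepsilon$. By Lemma 4 ii), every literal on the walk is therefore within $D$-distance $488\varepsilon$ of $\ell$ or of $\bar\ell$. Some arc of the walk leads from a literal of the first kind to one of the second. With (10) we obtain
$$1=D(\ell,\bar\ell)\le488\varepsilon+3\varepsilon+488\varepsilon<1,$$
a contradiction. Hence the clauses for which neither arc was removed can all be satisfied.

*Cost.* An arc of length $d$ is removed with probability at most $2d/\varepsilon$ in Step 1, and at most $8d/\varepsilon$ in Steps 2 and 3 together. Arcs of hard clauses have length zero and are never removed. Each clause has two arcs, so the expected weight of the removed arcs is at most $20\upsilon/\varepsilon=20\,000\,\upsilon$.

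Each of the nine random thresholds has only polynomially many different outcomes. Choosing in turn an outcome that removes the least weight gives the same bound deterministically. □

*Proof of Theorem 1.* For each of the $n^{O(p^2)}$ guesses of Section 2.3, we build the formula of Lemma 3, apply Theorem 4, and extract trees as in Lemma 2 ii). A guess is discarded if a step fails or the result is not a packing of finite cost. We return the cheapest packing found. If a packing of finite cost exists, the correct guess is not discarded, and Lemma 2 i) gives the stated factors. □

## 4 Two Level Networks with Transition Nodes

### 4.1 The Approximation Algorithm

*Proof of Theorem 2.* Consider a cheapest solution with $q'\le q$ secondary subtrees. We guess its transition edges $v_jw_j$, $j=1,\dots,q'$, where $v_j$ lies in the primary subtree. There are $n^{O(q)}$ choices.

We also guess the partition $S=S_0\cup\dots\cup S_{q'}$, where $S_0$ lies in the primary subtree and $S_j$ lies in the subtree containing $w_j$. To do so, assign each customer to one corner of one of the $p$ faces, and read the subtree indices around a face. Disjoint trees cannot produce a subsequence $i,j,i,j$ with $i\ne j$. A sequence on $q+1$ symbols without this pattern has at most $2q+1$ maximal constant runs [7]. So there are $n^{O(pq)}$ candidate partitions.

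For each guess, form the net $\{r,v_1,\dots,v_{q'}\}\cup P\cup S_0$ with costs $c^1$, and the nets $\{w_j\}\cup S_j$ with costs $c^2$. Discard the guess if these nets overlap. Their terminals lie on at most $p+q$ faces, so Theorem 1 applies.

Any packing, together with the transition edges and the facilities at the nodes $v_j$, is a TLNDF solution with $q'$ secondary subtrees. For the correct guess, the transition edges and facilities cost the same as in the optimum, and the packing costs at most $40\,000$ times the remainder. □

### 4.2 Necessity of the Assumptions

*Proof of Theorem 3.* We use *free* edges with $c^1=c^2=0$ and *copper* edges with $c^1=1$ and $c^2=0$. All sites have facility cost zero. In a solution of cost zero, the primary subtree uses only free edges. We call its nodes *primary*.

**i)** This case is in the spirit of [15]. Take a 3-SAT formula with clauses $C_1,\dots,C_\mu$ and $\nu$ variables, in which every literal occurs. Create nodes $w_0=r,w_1,\dots,w_\mu$. For each literal of $C_j$, create an *occurrence node* and join it to $w_{j-1}$ and $w_j$ by free edges.

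Create further nodes $b_0,\dots,b_\nu$, where $b_\nu$ is the only customer and is secondary. For both literals of variable $i$, add a copper path from $b_{i-1}$ to $b_i$ through all occurrence nodes of that literal. The only site is a new node, joined to $w_\mu$ by a free edge and to $b_0$ by a copper edge.

In a solution of cost zero the site is primary. So are all $w_j$ and at least one occurrence node of each clause. The secondary path to $b_\nu$ thus uses only copper edges, and follows the path of one literal per variable. Declare these literals false. Each clause has a primary occurrence node, whose literal is true.

Conversely, given a satisfying assignment, route the primary path through true occurrences and the secondary path through the false literals.

**ii)** Given a connected planar graph and disjoint nonempty node sets $X_1,X_2$, it is NP-hard to decide whether they lie in two disjoint connected subgraphs [11]. If such subgraphs exist, they can be enlarged until an edge joins them.

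For each arc $uv$ with $u\notin X_2$ and $v\notin X_1$, we build one planar instance. All original edges are free. One node of $X_1\cup\{u\}$ is the root, and the others are primary customers. Each node of $X_2$ is joined by a copper edge to a new secondary customer. The only site is a new node, joined to $u$ by a free edge and to $v$ by a copper edge.

In a solution of cost zero, no node of $X_2$ is primary, and the only possible transition edge leads from the site to $v$. So $X_2$ lies in a single secondary subtree, and the required subgraphs exist. Conversely, such subgraphs give a solution of cost zero when $uv$ joins them. Testing all arcs therefore decides the original problem.

**iii)** We reduce from planar monotone rectilinear 3-SAT, which is NP-hard [8]. In this problem the variables are intervals on a horizontal line. Clauses with only positive literals are horizontal segments above the line, and clauses with only negative literals are segments below it. There are no other clauses. Each clause is joined to its at most three variables by vertical *legs*, without crossings. We may assume that the clauses have distinct heights.

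A *row* is a horizontal chain of *joints*. Consecutive joints are linked by an edge or by a *diamond*, that is, by two paths of length two through an *upper* and a *lower* node. Every row ends at the right margin in a customer. A free row has free edges and a primary customer. A copper row has copper edges and a secondary customer.

The *base row* is free, starts at $r$, and has one diamond per variable. Its upper node represents the positive literal and its lower node the negative one. At the left margin, a free vertical path through $r$, the *spine*, connects the rows that start there.

At the height of each positive clause $C$, we place four rows from bottom to top:

a. A copper row starts at a site on the spine. It has a diamond on every leg reaching this height, including the legs of $C$.

b. A free row starts on the spine and has diamonds on the same legs. On a leg of $C$, the upper node of its diamond is the *tip* of the leg. Just right of that diamond, the row has a site, which is a joint linked to both neighboring joints by single edges. A copper edge joins this site to the tip.

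c. A copper row starts at a joint that is joined by copper edges to the tips of $C$. It has a diamond on every leg passing to the right of $C$.

d. A free row branches off row b just left of the legs of $C$ and runs above row c. It has diamonds on the same legs as row c.

Along each leg, identify the upper node of each diamond with the lower node of the next. Identify the lowest node with the literal node of the base row. Free and copper diamonds then alternate along the leg. Negative clauses are treated symmetrically. The graph is planar, and the root and all customers lie on its outer face.

Consider a solution of cost zero. To reach the primary customers, the primary subtree contains the spine, all joints of free rows, and the upper or lower node of each free diamond. Every free edge thus has two primary ends, or a primary end that is not a site. Hence all secondary edges are copper edges.

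To reach the secondary customers, the upper or lower node of each copper diamond must be non-primary, and so must some tip of each clause. Follow the leg from such a tip toward the base row. Its nodes are alternately non-primary and primary, and its literal node is non-primary. At most one literal node of each variable is non-primary. Making these literals true satisfies the formula.

Conversely, take a satisfying assignment. Route the base row through the false literals. On the legs of true literals, let every row use the node nearer to the base row. On the other legs, let every row use the farther node. Connect each row c to a site through the tip of a true literal. After shortcutting repeated visits to a literal node, this is a solution of cost zero. □

## 5 Conclusions

Facility costs make the tree requirement of two level network design a disjointness condition. We have shown that in planar graphs with terminals on a fixed number of faces, disjoint undirected trees and directed paths with arbitrary individual costs can be approximated within an absolute constant. This gives a constant factor for the TLNDF in such graphs when the number of secondary subtrees is bounded. None of these three assumptions can simply be omitted.

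The constant is large, and we have not tried to optimize it or to make the algorithm practical. Our results give an approximate answer to the questions in [6] and do not settle their exact versions. They also leave open whether the DTP on a fixed number of faces has a polynomial time approximation scheme, and whether Theorem 1 extends to asymmetric costs for nets with more than two terminals.
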